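# Universal Model-Free Adaptive Predictive Tracking for Lipschitz Fading-Memory Systems, and a Sharp Horizon Law for the PFDL Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what a model and a prediction horizon contribute to the tracking of arbitrary references bounded by one. The first result concerns time-invariant single-input single-output plants satisfying a weighted generalized Lipschitz condition. These plants have fading memory and include the partial form dynamic linearization (PFDL) class. Given a tolerance γ ≥ 0 and a preview that tends to infinity, however slowly, we construct one model-free adaptive predictive controller. On every such plant for which a model-based predictive controller can meet γ with bounded inputs, it almost surely keeps the input bounded and the asymptotic error within γ. The measurements may contain martingale difference noise of bounded variance, and no sign, invertibility or minimum-phase condition is needed. The second result concerns PFDL plants of order L ≥ 2 with Lipschitz constant b ≥ 4 and inputs in [−1,1]. In the worst case over this class, limiting the preview to N steps raises the optimal asymptotic peak error by min{1, b(log N)^{−1/(L−1)}}, up to absolute constants. The controller establishes solvability and is not claimed to be computationally efficient.**

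## I. INTRODUCTION

One-step self-tuning regulators [1] invert the plant, so their input can diverge when the plant is non-minimum phase. Generalized predictive control [2] addresses this by optimizing over several steps. For known nonlinear plants, stable inversion [3] uses future reference values to obtain a bounded tracking input.

Model-free adaptive control (MFAC) [4], [5] aims to work from a generalized Lipschitz condition and input/output data. Zhang [6] combined its partial form with multi-step prediction to obtain model-free adaptive predictive control (MFAPC). The motivation was that preview should improve tracking and that adaptation should remove the need for an accurate model. The convergence theorem in [6], however, concerns a constant reference, for which preview carries no information. Two questions remain. Can a model-free predictive controller track general references as well as a model-based one? How far ahead must a predictive controller look?

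Existing answers to the first question need more structure. Xie and Guo [7] treat first-order Lipschitz systems with a known input gain. Recent results assume a parametrized model [8], a Koopman linear embedding [9], or control-affine dynamics with well-behaved internal states [10]. The closest work is that of Ho, Le, Doyle and Yue [11]. It guarantees finitely many violations of an objective, given a compact parametrization of the uncertainty and a design with a positive robustness margin.

For the second question, Liu and Ozay [12] prove that the loss in safety due to finite preview decays exponentially for linear systems with convex constraints. Lin et al. [13] obtain regret bounds for nonlinear systems under decaying perturbation bounds. The PFDL class need not have either structure. For finite-state games, bounded lookahead suffices [14] and exponential lookahead can be necessary [15].

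This paper makes three contributions.

1) We give one MFAPC law that meets every tolerance achievable by model-based predictive control, for all plants satisfying Assumptions 1 and 2 below. It is given only the tolerance, the actuator limit and an unboundedly growing preview. With tolerance zero it achieves asymptotic tracking of arbitrary references, including on non-minimum-phase nonlinear plants with a unique bounded inverse.

2) We find the worst-case effect of the horizon on the peak error in the PFDL class, up to absolute constants. For fixed $L\ge2$ and $b\ge4$, a small excess error $\varepsilon$ requires, and is guaranteed by, a horizon $\exp(\Theta((b/\varepsilon)^{L-1}))$.

3) We show that, with a saturating actuator and $L\ge4$, exponentially long horizons remain necessary for plants arbitrarily close to a static linear gain.

Several tools are borrowed. Nearest-point selection of consistent models appears in [11], and switching through a countable list of hypotheses goes back to [16]. Our pumping and block arguments, and the idea of forcing a controller to detect an error in a long word, follow [14], [15]. We claim no new result on finite games. The link between our two questions is Theorem 1, which provides one compact family of terminal sets that works for all horizons simultaneously.

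Section II introduces the plants and the terminal families. Section III gives the controller and the main theorems. Section IV contains examples, and Section V concludes. The proofs are in the Appendix.

## II. PREDICTIVE MODELS FOR DISCRETE-TIME NONLINEAR SYSTEMS

### A. System Model

Let $U(k)=(u(k),u(k-1),\dots)$ be the input history, with $u(k)=0$ for $k<0$. For a bounded sequence $x=(x^0,x^1,\dots)$, put

$$\|x\|=\sup_{i\ge0}\frac{|x^i|}{1+i}.$$

The set $X_M$ of sequences with entries in $[-M,M]$ is compact in this norm. We write $(u,x)$ for the history obtained by applying the input $u$ after $x$.

*Assumption 1:* There are a function $F$ and constants $b,C_0$ such that, for all inputs and all bounded $x,x'$,

$$y(k+1)=F(U(k))+\tau(k),\qquad |F(x)-F(x')|\le b\|x-x'\|,\qquad |\tau(k)|\le \frac{C_0}{k+1}. \tag{1}$$

The term $\tau$ is the effect of the initial condition.

*Assumption 2:* The measurement is $\tilde y(k)=y(k)+v(k)$. Conditionally on the past, $v(k)$ has mean zero and variance at most $\bar v^2<\infty$.

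None of $F,b,C_0,\bar v$ is known to the adaptive controller.

*Remark 1:* We read the generalized Lipschitz condition of [6] as holding between any two instants of any two trajectories. It then says that $y(k+1)$ is a Lipschitz function of $U_L(k)=(u(k),\dots,u(k-L+1))$. Let $\mathcal P(L,b)$ be the class of such functions with constant $b$ in the maximum norm. These plants have the PFDL model

$$\Delta y(k+1)=\phi^T(k)\Delta U_L(k),\qquad \|\phi(k)\|_1\le b,$$

and they satisfy Assumption 1 with constant $bL$.

Assumption 1 also covers exponentially fading memory [17], since $\sum_i(1+i)\lambda^i<\infty$ for $0\le\lambda<1$. Thus it includes stable finite-dimensional linear systems and Lipschitz autoregressive systems that are contractions in the past outputs. It excludes open-loop unstable plants.

### B. Predictive System Model

A *reference* is any sequence $y^*(1),y^*(2),\dots$ in $[-1,1]$, and $e(k)=y^*(k)-y(k)$. A *model-based controller with preview $N(k)<\infty$* is any map from references to inputs in which $u(k)$ depends only on $y^*(1),\dots,y^*(k+N(k))$. The map may be tailored to the plant. Every deterministic feedback law with this preview defines such a map in the noise-free loop.

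For controllers with inputs in $[-M,M]$, define

$$E_N(F,M)=\inf_{\text{preview }N}\ \sup_{y^*}\ \limsup_{k\to\infty}|e(k)|. \tag{2}$$

Let $E_\infty(F,M)$ be the same infimum over all preview functions $N(\cdot)$, bounded or not. The case $N=1$ is the information used by MFAC.

Fix $\gamma\ge0$. Consider a Lipschitz predictor $G:X_M\to\mathbb R$, a reference block $w=(\rho_1,\dots,\rho_m)$, and initial and target states $x,x'\in X_M$. Inputs $u_1,\dots,u_m\in[-M,M]$ generate $x_0=x$ and $x_t=(u_t,x_{t-1})$. The predictive index is

$$J(G;x,w,x')=\min_{u_1,\dots,u_m}\Big[\max_{1\le t\le m}\big(|G(x_t)-\rho_t|-\gamma\big)_+ +\|x_m-x'\|\Big]. \tag{3}$$

For nonempty compact $T,T'\subset X_M$, put

$$J(G;T,w,T')=\max_{x\in T}\min_{x'\in T'}J(G;x,w,x').$$

The nonempty compact subsets of a compact metric space form a compact space under the Hausdorff metric. A *terminal family* $\mathcal T$ is a nonempty compact collection of such subsets of $X_M$. Terminal families again form a compact space under the Hausdorff metric. Define

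$$V_m(G,\mathcal T)=\max_{w\in[-1,1]^m}\ \min_{T\in\mathcal T}\ \max_{T'\in\mathcal T}J(G;T,w,T'). \tag{4}$$

A small $V_m$ means that each block has a starting set from which the block can be tracked while every member of the family remains available as the next target.

For $b$-Lipschitz predictors, (3) is $(b+1)$-Lipschitz in $x$. It is 1-Lipschitz in each of $x'$, $w$ and $G$, the last two in the supremum norm. Hence all the extrema are attained, and $V_m$ is continuous.

Let $p_m$ be the largest integer $p\ge1$ such that $4^n\lceil\log_2n\rceil\le m$ for $n=p^p$. Then $p_m\to\infty$.

*Theorem 1:* Under Assumption 1, if $E_\infty(F,M)\le\gamma$, there is a terminal family $\mathcal T$ in $X_M$ such that

$$V_m(F,\mathcal T)\le \frac{2(b+1)M}{p_m}\qquad\text{for all } m\ge1. \tag{5}$$

*Proof:* See Appendix A.

## III. MODEL-FREE ADAPTIVE PREDICTIVE CONTROL DESIGN AND ANALYSIS

### A. Design of the Controller

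The design data are $\gamma\ge0$, an actuator limit $\bar M\in(0,\infty]$, and a nondecreasing preview $N(k)\ge2$ with $N(k)\to\infty$.

Divide time into blocks by

$$k_0=0,\qquad m_0=1,\qquad k_{i+1}=k_i+m_i,\qquad m_{i+1}=\lfloor N(k_i)/2\rfloor .$$

Let $w_i=(y^*(k_i+1),\dots,y^*(k_{i+1}))$. Then $m_i\to\infty$, and both $w_i$ and $w_{i+1}$ are visible at time $k_i$.

The controller keeps a stage number $j$, initially 1. Put $M_j=\min\{j,\bar M\}$. Let $\mathcal H_j$ consist of the pairs $(G,\mathcal T)$ on $X_{M_j}$ such that $G$ is $j$-Lipschitz and

$$V_m(G,\mathcal T)\le 2(j+1)M_j/p_m\qquad\text{for all } m\ge1. \tag{6}$$

The distance between two pairs is the supremum distance of the predictors plus the Hausdorff distance of the families. The case $m=1$ of (6), with the Lipschitz bound, bounds $G$ uniformly. Therefore $\mathcal H_j$ is compact by the Arzelà–Ascoli theorem.

Enumerate as $O_1,O_2,\dots$ the open $\|\cdot\|$-balls with rational radii and finitely supported rational centers. Let $n_\ell(t)$ count the times $s<t$ with $U(s)\in O_\ell$. A predictor is *consistent at time $k$* if

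$$\Big|\sum_{s<t,\ U(s)\in O_\ell}\big(\tilde y(s+1)-G(U(s))\big)\Big|\le j\,\ell\, n_\ell(t)^{2/3}\qquad(\ell\ge1,\ t\le k). \tag{7}$$

At time $k_i$ the controller performs three steps.

1) *Projection.* Let $\mathcal C_i$ be the set of consistent pairs in $\mathcal H_j$. If it is empty, increase $j$ by one, apply zero input during the block, and skip the other steps. Otherwise choose $(G_i,\mathcal T_i)\in\mathcal C_i$ nearest to $(G_{i-1},\mathcal T_{i-1})$.

2) *Terminal set.* Choose $T_{i+1}\in\mathcal T_i$ to minimize $\max_{T'\in\mathcal T_i}J(G_i;T_{i+1},w_{i+1},T')$.

3) *Control.* Choose $z_{i+1}\in T_{i+1}$ to minimize $J(G_i;z_i,w_i,z_{i+1})$. Apply the $m_i$ inputs attaining (3).

In the first block of a stage, the pair in Step 1 is any element of $\mathcal C_i$, and the nominal state is $z_i=U(k_i-1)$. All choices are made by fixed Borel selections, which exist because they minimize continuous functions over compact sets depending measurably on the data.

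### B. Stability Analysis

*Theorem 2:* Let Assumptions 1 and 2 hold, and suppose that

$$E_\infty(F,M)\le\gamma\quad\text{for some finite } M\le\bar M. \tag{8}$$

For every reference, the controller of Section III-A almost surely gives

1) bounded $u$ and $y$, with $|u(k)|\le\bar M$;

2) $\limsup_{k\to\infty}|e(k)|\le\gamma$.

Conversely, if any model-based controller gives 1) and 2) for every reference, then (8) holds.

*Proof:* See Appendix B.

*Remark 2:* The Lipschitz condition alone cannot replace (8), even for regulation. The plant $y(k+1)=u(k)-u(k-1)$ satisfies both assumptions of [6]. Under a bounded input its output has bounded partial sums, so it cannot converge to a nonzero set point. We do not use the convergence theorem of [6].

*Remark 3:* The tolerance cannot be dropped from the design data, since no deterministic law attains $E_\infty(F,1)$ on all these plants. For $F=2+|u(k)|$ and $y^*\equiv-1$, attaining the optimal value 3 forces $u(k)\to0$. Some interval in $(1/2,1)$ is then never visited. Lowering $F$ there to a minimum of $3/2$ improves the optimum but leaves the noise-free trajectory unchanged.

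### C. The Length of the Prediction Horizon

In this subsection $M=1$, and it is omitted from (2).

*Theorem 3:* Let $L\ge2$, $b\ge4$, $N\ge8$, and $\Lambda=\min\{1,\ b(\log_2N)^{-1/(L-1)}\}$. Then

$$\frac{\Lambda}{22400}\ \le\ \sup_{F\in\mathcal P(L,b)}\big[E_N(F)-E_\infty(F)\big]\ \le\ 12\Lambda. \tag{9}$$

The lower bound holds for a $C^\infty$ plant on which a longer, fixed preview tracks every reference exactly after $L$ steps.

*Proof:* See Appendices C and D.

That plant does not have a fixed control direction. The next result shows that a fixed direction and an almost constant pseudo-gradient do not remove the exponential growth when the actuator saturates.

*Theorem 4:* Let $d\ge1$ be an integer, $L\ge d+2\lceil\sqrt d\,\rceil+1$, $0<\eta\le1$ and $N\ge8$. There is a $C^\infty$ plant

$$y(k+1)=0.98\,u(k)+H(u(k-1),\dots,u(k-L+1)),\qquad \sup\|\nabla H\|_1\le\eta,$$

for which $E_N-E_\infty\ge \eta(\log_2N)^{-1/d}/7200$.

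*Proof:* See Appendix E.

*Remark 4:* The plants in these lower bounds depend on $N$, and the bounds concern peak error. For time-averaged squared error the gap is $O(1/N)$. Indeed, one may optimize each block of $N$ references with a free initial state, and the actual initial state affects only $L-1$ samples per block.

## IV. EXAMPLES

*Example 1 (stable inversion):* Suppose Assumption 1 holds and each reference in $[-1,1]^{\mathbb Z}$ is reproduced by $F$ from exactly one input in $[-M,M]^{\mathbb Z}$. The inverse map commutes with shifts and has a closed graph between compact product spaces. It is therefore uniformly continuous.

Extend the actual reference by zero to the past, and compute each $u(k)$ with the values beyond $k+N$ replaced by zero. This changes the exact inputs by an amount that tends to zero with $N$, uniformly in time and in the reference. By (1), $E_\infty(F,M)=0$. If $M\le\bar M$, Theorem 2 with $\gamma=0$ gives $e(k)\to0$ almost surely.

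*Example 2 (a non-minimum-phase plant):* With the input coefficients of the example in [6], consider

$$y(k+1)=1.2u(k)+1.4u(k-1)+\kappa\sin u(k),\qquad |\kappa|<0.2.$$

Solving for $u(k-1)$ defines a contraction on $\ell^\infty(\mathbb Z)$. Thus Example 1 applies with $M=1/(0.2-|\kappa|)$.

For $\kappa=0$, the classical zero constraint shows that the preview must grow. Every bounded input satisfies

$$1.4u(k)=\sum_{i\ge0}(-6/7)^i\,y(k+2+i).$$

Compare two references that agree up to time $k+N$ and have $y^*(k+2+i)=\pm(-1)^i$ for $i\ge N-1$. They give the same $u(k)$. Together with the prefix argument of Lemma 1 below, this yields $E_N(F,M)\ge(6/7)^{N-1}$ for every $M$. Hence no one-step law beats the zero input in the worst case, and no fixed horizon tracks all references asymptotically.

## V. CONCLUSION

For Lipschitz fading-memory plants with growing preview, one model-free predictive law meets any prescribed asymptotic tolerance that a model-based law can meet, even from noisy measurements. Limiting the preview has a cost that a model cannot remove. In the PFDL class, its worst-case effect on the peak error decays as $(\log N)^{-1/(L-1)}$. We give no transient bound for the adaptive law, and its projection step is infinite-dimensional. Efficient versions for structured subclasses remain to be developed.

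## APPENDIX A: PROOF OF THEOREM 1

*Lemma 1:* Let $\gamma'>E_\infty(F,M)$. To each reference $r$ one can assign states $x_k(r)\in X_M$, $k\ge0$, with the following properties:

- $x_{k+1}(r)=(u,x_k(r))$ for some input $u$;
- $|F(x_{k+1}(r))-r(k+1)|\le\gamma'$ for all $k\ge0$;
- $x_k(r)$ depends only on the first $\nu(k)$ values of $r$, for some finite $\nu(k)$.

*Proof:* Take a controller whose asymptotic error is below $\gamma'$ on every reference. Call $k$ a violation if $|F(U(k))-y^*(k+1)|>\gamma'$. Since $\tau(k)\to0$, each reference has finitely many violations.

Suppose every finite word $\alpha$ had a continuation with a violation at some $k\ge|\alpha|$. Each violation is determined by finitely many reference values, so repeated extension would produce a reference with infinitely many violations. Hence some $\alpha$ has no such continuation. Feed $\alpha r$ to the controller and put $x_k(r)=U(|\alpha|+k-1)$. ∎

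Fix these trajectories. Call $T\subset X_M$ *unavoidable* if every finite reference word $\alpha$ has an infinite continuation $\zeta$ with $x_{|\alpha|}(\alpha\zeta)\in T$. The set $X_M$ is unavoidable, the empty set is not, and supersets of unavoidable sets are unavoidable.

Partition $[-M,M]$ into $p$ intervals of equal length. Applied to the first $d$ entries of a history, this partitions $X_M$ into $n=p^d$ *cells*. If $x,x'$ share a cell, so do $(u,x),(u,x')$. Let $\omega$ bound $|F(u,x)-F(u,x')|$ for all such pairs.

*Lemma 2:* Let $w$ be a reference block of length $m\ge4^n\lceil\log_2n\rceil$. There is an unavoidable union of cells $T(w)$ with the following property. For every unavoidable $T'$, each $x\in T(w)$ can be steered in $m$ steps into a cell meeting $T'$, while $F$ tracks $w$ within $\gamma'+\omega$.

*Proof:* Let $\mathcal X$ be the family of unavoidable unions of cells. For a union of cells $T$, let $\Phi_\rho(T)$ be the union of those cells $C$ for which some $u\in[-M,M]$ satisfies

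$$(u,x)\in T,\qquad |F(u,x)-\rho|\le\gamma'+\omega\qquad\text{for all }x\in C.$$

These maps preserve inclusion. For $w=(\rho_1,\dots,\rho_m)$, put $\Phi_w=\Phi_{\rho_1}\circ\dots\circ\Phi_{\rho_m}$. The input used by a trajectory at one state works for its whole cell, so

$$x_{|\alpha w|}(\alpha w\zeta)\in T\ \Longrightarrow\ x_{|\alpha|}(\alpha w\zeta)\in\Phi_w(T). \tag{10}$$

In particular, $\Phi_w$ maps $\mathcal X$ into itself.

We first show that

$$T_1,T_2\in\mathcal X,\quad |w|\ge4^n\quad\Longrightarrow\quad \Phi_w(T_1)\cap\Phi_w(T_2)\in\mathcal X. \tag{11}$$

There are only $4^n$ pairs of unions of cells. Hence two of the $|w|+1$ suffixes of $w$ map $(T_1,T_2)$ to the same pair. Repeating the segment between them gives arbitrarily long words $w'$ with $\Phi_{w'}(T_i)=\Phi_w(T_i)$ for $i=1,2$.

Given $\alpha$, choose $w'$ so long that $x_{|\alpha|}(\alpha w'\zeta)$ does not depend on $\zeta$. Apply the unavoidability of $T_i$ to $\alpha w'$, and then (10). This common state lies in $\Phi_w(T_i)$ for both $i$, which proves (11).

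Next, if $|w|\ge s4^n$ and $T_1,\dots,T_{2^s}\in\mathcal X$, then $\bigcap_i\Phi_w(T_i)\in\mathcal X$. The case $s=0$ was shown above. For the induction step, write $w=w'w''$ with $|w'|=4^n$. Let $A$ and $B$ be the intersections of the sets $\Phi_{w''}(T_i)$ over the two halves of the list. Both belong to $\mathcal X$. By (11), so does $\Phi_{w'}(A)\cap\Phi_{w'}(B)$, and this set is contained in $\bigcap_i\Phi_w(T_i)$.

Finally, let $T(w)=\bigcap_{T\in\mathcal X}\Phi_w(T)$. At most $n$ terms are needed in this intersection, one for each excluded cell. Thus $T(w)\in\mathcal X$. For unavoidable $T'$, the union of the cells meeting $T'$ belongs to $\mathcal X$, and the steering property follows from the definition of $\Phi_w$. ∎

To prove Theorem 1, take $\gamma'=\gamma+\beta$ with $\beta>0$. Let $\mathcal T_\beta$ be the closure of the family of compact unavoidable sets. This family does not depend on a choice of cells.

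Given $m$, apply Lemma 2 with $d=p=p_m$. The cells have diameter at most $2M/p_m$, so we may take $\omega=2bM/p_m$. Choose the closure of $T(w)$ as $T$ in (4). By continuity of $J$,

$$V_m(F,\mathcal T_\beta)\le\beta+2(b+1)M/p_m\qquad\text{for every } m.$$

Along some sequence $\beta\to0$, the families $\mathcal T_\beta$ converge. Their limit satisfies (5). ∎

## APPENDIX B: PROOF OF THEOREM 2

*The stage becomes constant.* For each $\ell$, define the martingale

$$S_\ell(t)=\sum_{s<t,\ U(s)\in O_\ell}\frac{v(s+1)}{n_\ell(s+1)^{2/3}}.$$

Its second moment is at most $\bar v^2\sum_{n\ge1}n^{-4/3}\le4\bar v^2$. Doob's inequality gives $\mathbb E\sum_\ell\ell^{-2}\sup_tS_\ell(t)^2<\infty$. Hence $R=\sup_{\ell,t}|S_\ell(t)|/\ell$ is finite almost surely. We work on this event from now on.

Summation by parts bounds the noise sum in (7) by $2R\ell\,n_\ell(t)^{2/3}$. The transient contributes at most

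$$C_0\sum_{i\le n_\ell(t)}\frac1i\le2C_0\,n_\ell(t)^{2/3}.$$

Take an integer $j^*\ge\max\{1,b,M,2R+2C_0\}$. With $j=j^*$, the function $F$ satisfies (7) at all times. Since $M_{j^*}\ge M$, Theorem 1 supplies a family that, paired with $F$, belongs to $\mathcal H_{j^*}$. Thus stage $j^*$, if reached, is never left. The stage settles at some $j\le j^*$, which proves conclusion 1).

*The updates vanish.* In the final stage, the sets $\mathcal C_i$ are nonempty, compact and decreasing. They converge in the Hausdorff metric to their intersection $\mathcal C$. Let $\Delta_i$ be the distance moved in Step 1. Then

$$\Delta_i\le\operatorname{dist}\big((G_{i-1},\mathcal T_{i-1}),\mathcal C\big)\to0.$$

*The predicted error meets the tolerance.* Let $J_i$ be the minimum in Step 3. For large $i$, we have $z_i\in T_i$. By (6) and Step 2 of the preceding block,

$$J(G_{i-1};T_i,w_i,T')\le2(j+1)M_j/p_{m_i}\qquad\text{for all }T'\in\mathcal T_{i-1}.$$

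Choose $T'$ nearest to $T_{i+1}\in\mathcal T_i$. Since $J$ is 1-Lipschitz in the predictor and in the target,

$$J_i\le2(j+1)M_j/p_{m_i}+\Delta_i\to0.$$

The planned and actual histories at the end of block $i$ share their first $m_i$ entries. Hence

$$\|U(k_{i+1}-1)-z_{i+1}\|\le J_i+2M_j/m_i\to0.$$

Applying the same inputs to two histories does not increase their distance. Therefore, for $k_i\le k<k_{i+1}$,

$$|G_i(U(k))-y^*(k+1)|\le\gamma+J_i+j\|U(k_i-1)-z_i\|=\gamma+o(1). \tag{12}$$

*The prediction error vanishes.* Suppose $|G_i(U(k))-F(U(k))|\ge c>0$ infinitely often, where $i$ is the block containing $k$. Along a subsequence, $U(k)\to x$ and $(G_i,\mathcal T_i)\to(G,\mathcal T)\in\mathcal C$. Then $|G(x)-F(x)|\ge c$.

Choose $O_\ell\ni x$ such that $G-F$ has constant sign and modulus at least $c/2$ on $O_\ell\cap X_{M_j}$. This ball is visited infinitely often. Both $G$ and $F$ satisfy (7), with $j^*$ in place of $j$, at all times. Subtraction gives

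$$\tfrac c2\,n_\ell(t)\le2j^*\ell\,n_\ell(t)^{2/3},$$

which fails for large $t$. So the prediction error tends to zero, and conclusion 2) follows from (1) and (12).

*The converse.* Suppose a model-based controller gives 1) and 2) on every reference. There are a finite word $\alpha$ and a finite $M\le\bar M$ such that $|u(k)|\le M$ for $k\ge|\alpha|$ on all continuations of $\alpha$. Otherwise, repeated extension as in Lemma 1 would produce an unbounded input. Prepend $\alpha$ to each reference and discard the first $|\alpha|$ inputs. Their effect tends to zero by (1), so the resulting controller proves (8). ∎

## APPENDIX C: THE UPPER BOUND IN THEOREM 3

Take $\gamma'>E_\infty(F)$. Apply Lemma 2 with

$$d=L-1,\qquad p=\lfloor(\log_8N)^{1/d}\rfloor,\qquad \omega=2b/p,\qquad m=\max\{1,4^n\lceil\log_2n\rceil\}.$$

Since $2m\le8^n\le N$, at the start of a block the controller sees both that block $w$ and the next block $w'$. From any state in $T(w)$, it can steer into the union of cells $T(w')$ with error at most $\gamma'+2b/p$.

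The first block is used to enter the appropriate set. This is possible because $m\ge d$ when $p\ge2$, and it is unnecessary when $p=1$. Letting $\gamma'\downarrow E_\infty(F)$ gives

$$E_N(F)-E_\infty(F)\le2b/p\le12b(\log_2N)^{-1/d}.$$

Also $E_N(F)\le E_\infty(F)+1$, because one can ignore the reference and apply the inputs that a nearly optimal controller produces for the zero reference. ∎

## APPENDIX D: THE LOWER BOUND IN THEOREM 3

We first build a graph with about $q^d$ vertices that can be identified from $d$ consecutive labels, using only $O(q)$ labels. The labels will then be represented by input levels.

*Lemma 3:* Let $d\ge1$, $q\ge2$, $n=q^d$ and $K=n(2^{n-1}+1)$. There is a finite directed graph whose vertices carry a letter in $\Sigma=\{\#,0,1,+,-,\star\}$ and a label that determines the letter. There are at most $8(q+1)$ labels for each of $\#,0,1$, and one for each other letter. The following properties hold.

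(i) If every $d+1$ consecutive terms of an infinite label sequence label a path, then a tail of the sequence labels an infinite path.

(ii) There is a rule that produces a path spelling any given infinite word, looking at most $K$ letters ahead.

(iii) There are a word $\Omega$ over $\{\#,0,1\}$, beginning with $\#$ and of length at least $2^n$, and disjoint label sets $A_+,A_-$ with this property. In any path spelling $s\,\Omega\,s'$, where $s,s'\in\{+,-\}$, the label at the first letter of $\Omega$ belongs to $A_{s'}$.

*Proof:* A vertex records the last letter, a carry bit and a mode. The carry becomes 1 after $\#$, is unchanged after $1$, and becomes 0 after any other letter.

A letter $\sigma\in\{\#,0,1\}$ has a *prediction* $\pi$. If the preceding carry is 0, then $\pi=\sigma$. If it is 1, then $\pi=1-\sigma$ for a digit, and $\pi=\bot$ for $\#$. Here $\bot$ matches no letter. Thus the predictions increment a binary number written after $\#$ with its least significant digit first, and $\bot$ marks overflow.

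The modes are $S$ (safe), $B_\pm$ (betting on a sign), $W$ (waiting), and $C(\pi,t)$ for $1\le t\le n$ (checking a prediction). The letter $\star$ leads from any mode to $S$. A sign $s$ leads from $S$ or $B_s$ to $S$, and cannot be read in other modes. On $\sigma\in\{\#,0,1\}$ with prediction $\pi$, the transitions are as follows.

| Mode | Next mode |
|---|---|
| $S$, when $\sigma\ne\#$ | $S$ |
| $S$, when $\sigma=\#$ | $B_+$, $B_-$, $W$ or $C(\pi,1)$ |
| $B_\pm$ | unchanged |
| $W$ | $W$ or $C(\pi,1)$ |
| $C(\pi',t)$, $t<n$ | $C(\pi',t+1)$ |
| $C(\pi',n)$ | $S$ if $\sigma\ne\pi'$; none otherwise |

Each of the letters $+,-,\star$ has just one vertex, with carry 0 and mode $S$.

Cutting open a de Bruijn cycle [18] gives a word $\xi_1\cdots\xi_n$ over $q$ symbols whose factors of length $d$ are distinct. The label of a vertex is obtained by replacing its counter $t$, if it has one, by $\xi_t$. This gives the stated numbers of labels.

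For (i), the labels of any path of $d$ vertices determine its last vertex. Only the counter needs to be recovered. If all these labels are checking labels, the factor of $\xi$ determines it. Otherwise it equals the number of trailing checking labels. The vertices determined by successive windows are adjacent by hypothesis, so they form a path.

For (ii), call a position a *defect* if the letter $n$ places later differs from its prediction. We claim that every word $s_0\cdots s_K$ over $\{\#,0,1\}$ with $s_0=\#$ has a defect at a position at most $K-n$.

Suppose not. Then $s_n=\#$. Let $t\in[1,n]$ be the first positive position holding $\#$. The markers at $0$ and $t$ recur every $n$ places, and the binary number between them increases by one each time. After $i\le2^{t-1}-1$ periods, all its digits are 1. The marker at $in+t\le K-n$ then predicts $\bot$, which is a defect.

The rule starts in $S$ with carry 0. Whenever it must leave $S$, it inspects the next $K$ letters. If they include a sign or $\star$, it takes a betting mode that can read the first such letter. Otherwise it waits for a defect and checks it. In both cases it returns to $S$.

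For (iii), take

$$\Omega=\#\langle0\rangle\,\#\langle1\rangle\cdots\#\langle2^{n-1}-1\rangle,$$

where $\langle i\rangle$ is the expansion of $i$ with $n-1$ binary digits. Its length is $n2^{n-1}\ge2^n$. When preceded by a sign, it has no defect that can be confirmed inside it. The path must leave $S$ at the first letter of $\Omega$ and cannot return during $\Omega$. To read $s'$, it must therefore have chosen $B_{s'}$. Let $A_\pm$ be the labels with mode $B_\pm$. ∎

We also use the following fact, with distances in the maximum norm. For a nonempty set $Z\subset\mathbb R^D$ and $\delta>0$, there is a smooth $(3/\delta)$-Lipschitz function $P_Z:\mathbb R^D\to[0,1]$ that vanishes on $Z$ and equals 1 at distance at least $\delta$ from $Z$. To obtain it, truncate $3\operatorname{dist}(\cdot,Z)/\delta-1$ to $[0,1]$ and mollify at radius $\delta/3$.

*The plant.* Apply Lemma 3 with $d=L-1$ and $q=\lceil(\log_2N)^{1/d}\rceil$, so that $|\Omega|\ge N$. Put

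$$\delta=\frac1{280q},\qquad\theta=\min\Big\{\frac1{20},\frac{b\delta}{40}\Big\}\ge\frac{\Lambda}{22400}.$$

Assign to $\#,0,1,+,-$ the respective levels $c_\sigma=1,\,1-4\theta,\,1-8\theta,\,1-12\theta,\,1-16\theta$. Let $R_\sigma=[c_\sigma-\theta,c_\sigma+\theta]\cap[-1,1]$. Let $R_\star$ be the closure of the remainder of $[-1,1]$. It consists of $[-1,1-17\theta]$ and four short intervals.

Associate the input interval $[-1,0]$ with the output interval $[-1,1-17\theta]$. Give a separate input interval of the form $[6i\delta,(6i+1)\delta]$, $1\le i\le40q$, to each of the four short intervals, and to each label $a$ whose letter $\sigma$ is not $\star$. This is possible since $24q+30\le40q$. The input interval of such a label is denoted $I_a$, and its output interval is $R_\sigma$. Let $I_\star$ be the union of the five remaining input intervals.

Choose a smooth $h:\mathbb R\to[-1,1]$ that maps each input interval increasingly onto its output interval and is constant for a distance $2\delta$ on either side. These neighborhoods are separated by gaps of length at least $\delta$. On $[0,\infty)$ we keep $h$ in $[1-17\theta,1]$, so we can arrange that $|h'|\le\max\{3,34\theta/\delta\}$.

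Let $Z\subset\mathbb R^L$ be the union of the products $I_{a_d}\times\dots\times I_{a_0}$ over all path labels $a_0,\dots,a_d$, together with all windows whose newest entry is within $\delta$ of $I_\star$. Define

$$F(U_L(k))=h(u(k))-2\theta P_Z(U_L(k)). \tag{13}$$

Its Lipschitz constant is at most $\max\{3,34\theta/\delta\}+6\theta/\delta\le b$.

*Long preview tracks exactly.* Read each reference value as a letter $\sigma$ whose set $R_\sigma$ contains it. Generate a path by Lemma 3(ii). For its current label $a$, choose $u(k)\in I_a$ with $h(u(k))=y^*(k+1)$. Every full window lies in $Z$, so the error is zero.

*Preview $N$ does not.* Say that an input has *type* $a$ if its distance from $I_a$ is less than $\delta$. An input has at most one type.

Against a controller with preview $N$, use the levels $c_\sigma$ of the word $\Omega s_1\Omega s_2\cdots$. The input for the first letter of the $i$th copy of $\Omega$ is chosen before $s_i$ is visible. Choose the sign $s_i$ so that this input has no type in $A_{s_i}$.

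Suppose that eventually $|e|<\theta$, and consider a late step with $y^*(k+1)=c_\sigma$.

- The input $u(k)$ cannot have type $\star$. Otherwise $P_Z=0$ and $y(k+1)\in R_\star$, which is at distance at least $\theta$ from $c_\sigma$.
- Suppose $u(k)$ has a type with letter $\sigma'\ne\star$. Then $y(k+1)\in[c_{\sigma'}-3\theta,c_{\sigma'}+\theta]$, which forces $\sigma'=\sigma$. Hence $2\theta P_Z=h(u(k))-y(k+1)<2\theta$, and the window is at distance less than $\delta$ from $Z$. Since $u(k)$ is not within $2\delta$ of $I_\star$, all entries of the window have types, and these types label a path.
- Suppose $\sigma=\#$. Then $h(u(k))>1-\theta$ and $P_Z<1$. The first inequality shows that $u(k)$ is not within $2\delta$ of $I_\star$. The second then shows that $u(k)$ has a type.

The letter $\#$ occurs infinitely often. Backward induction from these occurrences shows that all late inputs have types with the correct letters, and that every $d+1$ consecutive types label a path. By Lemma 3(i), a tail of the types labels an infinite path. This contradicts Lemma 3(iii) and the choice of the signs. Thus $E_N(F)\ge\theta$, while $E_\infty(F)=0$. ∎

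## APPENDIX E: PROOF OF THEOREM 4

Apply Lemma 3 with $q=\lceil(\log_2N)^{1/d}\rceil$. Put

$$g=0.98,\qquad \delta=\frac1{1200q},\qquad \theta=\frac{\eta\delta}3,\qquad p=\lceil\sqrt d\,\rceil,\qquad D=d+p+\lceil d/p\rceil\le L-1.$$

Give the five letters other than $\star$ the levels $c_\sigma=0,\,0.1,\,0.2,\,0.3,\,0.4$. For each label $a$ with such a letter $\sigma$, choose $u_a$ with $|gu_a-c_\sigma|\le0.01$. There are at most $12q$ labels per letter, so these inputs can be kept at least $2\delta$ apart.

Define a controller from the rule of Lemma 3(ii). It treats a reference value $\rho$ as follows.

- If $|\rho-c_\sigma|\le0.01$, it reads $\sigma$ and applies $u_a$ for the resulting label.
- If $\rho\ge0.96$, it applies $u=1$. It reads $\star$ if the preceding reference value was also at least $0.96$. Otherwise it reads no letter, and we call the step a *pause*.
- In all other cases it reads $\star$. It applies some $u\in[-1,1]$ with $|gu-\rho|\le0.02$, $gu\le0.96$, and $|gu-c_\sigma|\ge0.03$ for every $\sigma$.

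Pauses are never consecutive, so this controller has finite preview. Let $Z$ be the set of all windows of $D$ consecutive inputs that it can generate, and define

$$F=g\,u(k)-\theta P_Z(u(k-1),\dots,u(k-D)).$$

The second term has gradient of $\ell^1$-norm at most $3\theta/\delta=\eta$. It vanishes under the controller just defined, so $E_\infty\le0.02$.

Now say that an input has type $a$ if its distance from $u_a$ is less than $\delta$. Against a controller with preview $N$, use the levels of $\Omega s_1\Omega s_2\cdots$, with the value 1 inserted after every $p$ letters. Choose the signs as in Appendix D. Suppose that eventually $|e|<0.02+\theta$.

At a late letter step, $|gu-c_\sigma|<0.02+2\theta$. At a late inserted step, $g(1-u)+\theta P_Z<\theta$. Since $u\le1$, this gives $gu>0.98-\theta$ and $P_Z<1$. Thus the $D$ inputs preceding an inserted step are at distance less than $\delta$ from a generated window.

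These $D$ steps consist of $d+p$ letter steps and the inserted steps between them. Since $2\theta+\delta<0.01$, the generated window has an input $u_a$ with the correct letter at each letter step, and the input 1 at each inserted step. Each of these 1's follows a letter step, so it was a pause. Hence the $d+p$ letter steps have types that label a path.

Any $d+1$ consecutive late letter steps lie in one such group. Lemma 3(i) and (iii) give the same contradiction as before. Therefore

$$E_N-E_\infty\ge\theta\ge\eta(\log_2N)^{-1/d}/7200.\qquad∎$$

## REFERENCES

[1] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[2] D. W. Clarke, C. Mohtadi, and P. S. Tuffs, "Generalized predictive control—Part I. The basic algorithm," *Automatica*, vol. 23, 1987.

[3] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

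[4] Z. Hou and S. Jin, "A novel data-driven control approach for a class of discrete-time nonlinear systems," *IEEE Trans. Control Syst. Technol.*, vol. 19, 2011.

[5] Z. Hou and S. Xiong, "On model-free adaptive control and its stability analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] F. Zhang, "The PFDL-model-free adaptive predictive control for a class of discrete-time nonlinear systems," arXiv:1910.09961, 2019.

[7] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[9] C.-F. Pai, X. Shang, J. Qian, and Y. Zheng, "Online tracking with predictions for nonlinear systems with Koopman linear embedding," arXiv:2603.07395, 2026.

[10] W. Wang, Y. Tan, and Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

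[11] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *Proc. AISTATS*, 2021; arXiv:2103.11055.

[12] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[13] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[14] M. Holtmann, Ł. Kaiser, and W. Thomas, "Degrees of lookahead in regular infinite games," *Log. Methods Comput. Sci.*, vol. 8, 2012; arXiv:1209.0800.

[15] F. Klein and M. Zimmermann, "How much lookahead is needed to win infinite games?" *Log. Methods Comput. Sci.*, vol. 12, 2016; arXiv:1412.3701.

[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

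[17] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[18] N. G. de Bruijn, "A combinatorial problem," *Proc. Kon. Ned. Akad. Wetensch.*, vol. 49, 1946.
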